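\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon_h}
\DeclareMathOperator{\prox}{prox}
\title{A Gradient-Regression Prediction-Correction Method with the Sharp
Dimension-Free Tracking Error for Stochastic Time-Varying Composite Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from a drifting data stream requires following the minimizer of a
changing expected loss. We study strongly convex losses with a convex
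regularizer, sampled once every $h$ units of time. The regression-based method
of Kamijima, Marumo, and Takeda has tracking error $O(h^{q/(2q+1)})$ plus a bias
that does not vanish with $h$. It also needs a $q$-times differentiable solution
trajectory, which fails for the LASSO when the trajectory has a kink. We propose
to regress gradients at nested anchor points instead of regressing solutions.
When the gradient is $q$-times differentiable in time, the new method has error
$(C+o(1))h^{q/(2q+1)}$, even at kinks, with two gradient calls per round and no
bias term. We identify $C$ and prove that no algorithm has a smaller
dimension-free constant. Under the original assumption on the trajectory, a
companion method removes the bias for every order and regularizer with one
gradient call. Finally, we show that no single algorithm improves on the order
$h^{1/3}$ over both problem classes.
\end{abstract}

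\section{Introduction}
Decisions in control, signal processing, and online learning often have to follow
an optimum that moves while data are being collected \cite{survey}. A standard
model is
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}\ F(x;t)+\psi(x),\qquad
 F(x;t)\coloneqq\E_{y\sim\mathcal P(t)}[\ell(x;y)],
\end{equation}
with an unknown distribution $\mathcal P(t)$, a loss $\ell$, and a convex
regularizer $\psi$, which may encode constraints. One sample arrives at each time
$t_k=kh$, and the minimizer $x^*(t_k)$ must be predicted from the earlier samples.

Kamijima, Marumo, and Takeda \cite{kmt} introduced Stochastic SHARP, which
approximately solves each one-sample problem and extrapolates the results by
polynomial regression. If $x^*$ has a bounded $q$-th derivative, their
Theorems 4.4 and 5.5 bound the asymptotic mean error by
\begin{equation}\label{eq:kmt}
 O\bigl(\Delta_1+\gamma_0\Delta_2+(\Delta_2+1)h^{q/(2q+1)}\bigr).
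\end{equation}
Here $\Delta_1$ and $\Delta_2$ bound the bias and the root-mean-square error of a
one-sample minimizer, and $\gamma_0$ is the contraction factor of the inner solver.

This guarantee has three limitations. First, $\Delta_1$ does not decrease with
$h$. Second, making $\gamma_0$ as small as the last term takes order $\log(1/h)$
steps of a linearly convergent solver. Third, $x^*$ typically has a kink when a
constraint becomes active or a coordinate leaves zero, however smoothly the data
change. Only $q=1$ is then available, and the rate falls back to $h^{1/3}$.

Our starting point is that $\nabla_xF(x;t)$ remains smooth in $t$ for fixed $x$
even when $x^*$ has kinks. Extrapolating it directly would require evaluating a
long window of old samples at every new iterate. We avoid this by evaluating each
sample only on arrival, at anchor points that stay fixed for a while. A long
window estimates the gradient at an old anchor, and shorter windows estimate
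gradient differences that lead from that anchor to the current point.

The results are expressed through the scale
$\eps=\Theta(h^{q/(2q+1)})$ in \eqref{eq:scale} and the constant $c_q$ in
\eqref{eq:cq}. They are listed below and compared with earlier bounds in
Table~\ref{tab}.
\begin{itemize}
\item If the gradient is $q$-times differentiable in time, two gradient calls per
round give error $(c_q+o(1))\eps$ for every closed convex $\psi$. The trajectory
only has to be Lipschitz (Theorem~\ref{thm:main}, the main result).
\item Every algorithm has worst-case error at least
$(c_q-o(1))\eps/(1+3/\sqrt d)$. Thus the rate is optimal in each dimension, and
$c_q$ is the exact dimension-free constant (Theorem~\ref{thm:lower}).
\item Under the trajectory assumption of \cite{kmt}, one gradient call per round
gives error at most $5q\eps$. This removes the first two terms of \eqref{eq:kmt}
for all $q$ and $\psi$ (Theorem~\ref{thm:path}).
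\item The two smoothness assumptions need different algorithms: on the union of
the two classes, every algorithm has error of order at least $h^{1/3}$
(Theorem~\ref{thm:union}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Asymptotic tracking errors for small $h$ with one sample per round.
All four methods allow a nonsmooth $\psi$. For Stochastic SHARP, the inner solver
is run until $\gamma_0=O(\eps)$.}\label{tab}
\begin{tabular}{l|ccc}
\toprule
Algorithm & Gradient calls & Smoothness in $t$ & Error\\
\midrule
Proximal SGD \cite{cutler} & $1$ & solution, order $1$ & $O(h^{1/3})$\\
Stochastic SHARP \cite{kmt} & $O(\log(1/h))$ & solution, order $q$ & $O(\Delta_1+\eps)$\\
\textbf{Algorithm~\ref{alg:main}} & $2$ & gradient, order $q$ & $(c_q+o(1))\eps$\\
\textbf{Algorithm~\ref{alg:path}} & $1$ & solution, order $q$ & $5q\eps$\\
\midrule
\textbf{Lower bound} & any & either, order $q$ & $\frac{c_q-o(1)}{1+3/\sqrt d}\eps$\\
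\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
\subsubsection*{Non-stochastic Time-Varying Optimization}
The prediction-correction framework used here comes from Simonetto et al.\
\cite{simonetto}. Bastianello, Carli, and Simonetto \cite{bastianello} predict by
extrapolating past cost functions rather than past solutions. We adopt that idea.
With exact gradients a window of fixed length suffices, whereas averaging out
noise requires a window that grows as $h\to0$.

\subsubsection*{Stochastic Time-Varying Optimization}
Cutler, Drusvyatskiy, and Harchaoui \cite{cutler} obtained the rate $h^{1/3}$ for
proximal SGD. To our knowledge, this was the best per-round guarantee for general
losses and kinked trajectories with boundedly many gradient calls. Khodadadian
\cite{khodadadian} gives matching cumulative bounds for affine problems under
first-order drift. Maity et al.\ \cite{maity} predict with estimated derivatives
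when $\psi=0$. Tyurin et al.\ \cite[Table 61]{longtails} report a mean-square bound
for differentiable objectives under smooth drift, using one gradient per round,
and compare it with the case $q=2$ of \eqref{eq:kmt}. We therefore claim no novelty
for Theorem~\ref{thm:path} when $q=1$, or when $q=2$ and $\psi=0$. Dynamic regret
bounds under higher-order variation \cite{baby,wang} also rely on the regularity
of the comparator path, and they control a sum over rounds.

\subsubsection*{Nonparametric Estimation and Variance Reduction}
The exponent $q/(2q+1)$ is classical for a directly observed signal \cite{stone},
and recursive filters attain it \cite{khasminskii}. The duality behind our
coefficients is that of minimax linear estimation \cite{donoho}; Gao \cite{gao}
solves the second-order boundary case. Smoothing data over time before solving a
penalized problem appears in \cite{meier,zlw}, for models in which a few averaged
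statistics determine the loss. We assume no such structure. Our correction step is
that of proximal SVRG \cite{svrg,proxsvrg}, and the telescoping over anchors
follows multilevel Monte Carlo \cite{giles} and nested variance reduction
\cite{snvrg}. For stationary problems, Frostig et al.\ \cite{frostig} used SVRG to
reach statistically optimal constants in a stream. What we add is the combination
of nested anchors with extrapolation in time, and the proof that its overhead is
of lower order.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Residues modulo $B$ lie in
$\{0,\dots,B-1\}$. The norm $\|\cdot\|$ is Euclidean, and
$\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. For a function $\varphi$ on an interval,
$|\varphi|_q$ is the Lipschitz constant of $\varphi^{(q-1)}$, taken to be $\infty$
if this derivative does not exist. We put $\phi(s)=(1,s,\dots,s^{q-1})^\top$.
The map
$\prox_{\beta\psi}(x)=\arg\min_z\{\beta\psi(z)+\frac12\|z-x\|^2\}$ is nonexpansive.

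\section{Problem Setting and Assumptions}
The samples $y_k\sim\mathcal P(t_k)$, $k\ge0$, are independent. Write
\[
 g_k(x)\coloneqq\nabla_x\ell(x;y_k),\qquad G(x;t)\coloneqq\nabla_xF(x;t),
 \qquad x_k^*\coloneqq x^*(t_k).
\]
An algorithm computes a prediction $\hat x_k$ from $y_0,\dots,y_{k-1}$. We measure
its error by
\[
 e_k\coloneqq\|\hat x_k-x_k^*\|_{L^2},
\]
which dominates the mean distance used in \cite{kmt}.

\begin{assumption}\label{ass:basic}
There are $\mu,L,\sigma>0$ such that, for all $x,x',t,k$:
\begin{enumerate}
\item[(a)] $F(\cdot;t)$ is differentiable and $\mu$-strongly convex, and
$\E[g_k(x)]=G(x;t_k)$;
\item[(b)] $\|g_k(x)-g_k(x')\|_{L^2}\le L\|x-x'\|$;
\item[(c)] $\|g_k(x_k^*)-G(x_k^*;t_k)\|_{L^2}\le\sigma$;
\item[(d)] $\psi\colon\R^d\to\R\cup\{\infty\}$ is proper, closed, and convex.
\end{enumerate}
\end{assumption}

This is implied by \cite[Assumption 2.1]{kmt}, but here the individual losses need
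not be convex. Put $\kappa=L/\mu$. By Jensen's inequality, $G(\cdot;t_k)$ is
$L$-Lipschitz. Since centering does not increase a second moment, we also have
\begin{equation}\label{eq:var}
 \|g_k(x)-G(x;t_k)\|_{L^2}\le\sigma+L\|x-x_k^*\|.
\end{equation}
Optimality of $x_k^*$ means that, for every $\beta>0$,
\begin{equation}\label{eq:fixed}
 x_k^*=\prox_{\beta\psi}\bigl(x_k^*-\beta G(x_k^*;t_k)\bigr).
\end{equation}

Fix an integer $q\ge1$ and $M>0$. We consider two notions of smoothness in time.
The first is our main setting, and the second is that of \cite[Theorem 5.5]{kmt}.

\begin{assumption}[Smooth gradient]\label{ass:grad}
There are $V,K\ge0$ such that $x^*$ is $V$-Lipschitz, and $G(x;\cdot)$ is $q$-times
differentiable for each $x$, with
\[
 \|\partial_t^qG(x;t)\|\le\mu\bigl(M+K\|x-x^*(t)\|\bigr).
\]
\end{assumption}

\begin{assumption}[Smooth solution]\label{ass:path}
The trajectory $x^*$ is $q$-times differentiable, with $\|(x^*)^{(q)}(t)\|\le M$.
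\end{assumption}

In both cases the relevant time scale and error scale are
\begin{equation}\label{eq:scale}
 \tau\coloneqq\Bigl(\frac{\sigma^2h}{\mu^2M^2}\Bigr)^{\frac1{2q+1}},\qquad
 \eps\coloneqq M\tau^q=\frac\sigma\mu\sqrt{\frac h\tau}
 =M^{\frac1{2q+1}}\Bigl(\frac{\sigma^2h}{\mu^2}\Bigr)^{\frac q{2q+1}}.
\end{equation}
Asymptotic notation refers to $h\to0$ with $q,\mu,L,\sigma,M,K,V$ fixed. The upper
bounds are uniform in $d$, $\ell$, $\psi$, and $\mathcal P$.

To verify Assumption~\ref{ass:grad}, one can use the standard consequence of
strong convexity
$\mu\|x^*(t)-x^*(s)\|\le\|G(x^*(s);t)-G(x^*(s);s)\|$.

\begin{example}[Time-varying LASSO]\label{ex:lasso}
Let $\ell(x;y)=\frac12\|Ax-y\|^2$ with $A$ of full column rank, and let $y$ have
mean $m(t)$ and bounded variance. Then $G(x;t)=A^\top(Ax-m(t))$.
Assumption~\ref{ass:grad} holds with $K=0$ whenever
$\|A^\top m^{(q)}\|\le\mu M$ and $\|A^\top m'\|\le\mu V$.

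In particular, take $d=1$, $A=1$, $\psi=|\cdot|$, and
$\mathcal P(t)=\mathcal N(m(t),1)$. For $m(t)=1+\sin t$, the trajectory
$x^*(t)=(\sin t)_+$ is not differentiable, although Assumption~\ref{ass:grad} holds
for all $q$. For $m\equiv1$ we have $x^*\equiv0$. With exact corrections and
coefficients summing to one, Stochastic SHARP then eventually has mean prediction
$\E[\prox_{|\cdot|}(y)]>0$ for every $h$. Thus the bias in \eqref{eq:kmt} really occurs.
\end{example}

\begin{example}[Logistic regression under mixture drift]
Let $\ell(x;y)=\log(1+e^{-\langle y,x\rangle})+\frac\mu2\|x\|^2$ with $\|y\|\le1$,
and let $\mathcal P(t)=\sum_i\omega_i(t)\mathcal Q_i$ be a finite mixture.
For any $\psi$, Assumption~\ref{ass:grad} holds with $K=0$ if
$\sum_i|\omega_i^{(q)}|\le\mu M$ and $\sum_i|\omega_i'|\le\mu V$.
\end{example}

\section{Proposed Method}
The method is stated in Algorithm~\ref{alg:main}. Its prediction step estimates
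the current gradient at a recent anchor. Its correction step uses this estimate in
a proximal gradient update.

There are levels $j=0,\dots,J$, with window lengths $n_j$. Rounds are grouped into
frames of length $B\ge2J+2$, and we require $B\mid n_J\mid\dots\mid n_0$. With
$\hat x_k=x_0$ for $k\le0$, define the anchors and their parities by
\[
 s_j(k)\coloneqq(\lfloor k/n_j\rfloor-1)n_j,\qquad
 a_k^j\coloneqq\hat x_{s_j(k)},\qquad
 \pi_j(k)\coloneqq\lfloor k/n_j\rfloor\bmod2 .
\]
These indices satisfy
\begin{equation}\label{eq:index}
 k-2n_j<s_j(k)\le k-n_j,\qquad s_0(k)\le\dots\le s_J(k).
\end{equation}
By divisibility, $a_k^0,\dots,a_k^j$ depend on $k$ only through
$\lfloor k/n_j\rfloor$. By \eqref{eq:index}, they are known $n_j$ rounds in advance.

In each frame, residue $0$ is used for correction, residues $2j-1$ and $2j$ serve
level $j\ge1$, and all other residues serve level $0$. Seen from the start of a
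frame, the available lags are
\[
 S^0\coloneqq\{i\in[n_0]:(-i)\bmod B>2J\},\qquad
 S^{j,\pi}\coloneqq\{i\in[n_j]:(-i)\bmod B=2j-\pi\},
\]
for $j\in[J]$ and $\pi\in\{0,1\}$. Let $\alpha^0$ and $\alpha^{j,\pi}$ be
deterministic coefficient vectors supported on these sets. For $k\ge n_0$ with
$B\mid k$, we predict $G(a_k^J;t_k)$ by
\begin{equation}\label{eq:v}
 v_k\coloneqq\sum_i\alpha_i^0\,g_{k-i}(a_k^0)
 +\sum_{j=1}^J\sum_i\alpha_i^{j,\pi_j(k)}
 \bigl(g_{k-i}(a_k^j)-g_{k-i}(a_k^{j-1})\bigr).
\end{equation}

\begin{algorithm}[t]
\caption{Anchored gradient regression}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0$, $\beta>0$, $B$, $(n_j)$, $\alpha^0$, $(\alpha^{j,\pi})$
\For{$k=0,1,\dots$}
 \State Output $\hat x_k$, receive $y_k$, and set $\hat x_{k+1}=\hat x_k$
 \If{$k\bmod B>2J$}
  \State Store $g_k(a_k^0)$ and $g_k(a_{k+n_0}^0)$
 \ElsIf{$k\bmod B=2j-\pi$ with $j\in[J]$, $\pi\in\{0,1\}$}
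  \State Store $g_k(a_{k'}^j)-g_k(a_{k'}^{j-1})$, where $k'\in\{k,k+n_j\}$ has $\pi_j(k')=\pi$
 \ElsIf{$k\ge n_0$}
  \State Form $v_k$ by \eqref{eq:v} \Comment{Prediction}
  \State $\hat x_{k+1}=\prox_{\beta\psi}\bigl(\hat x_k-\beta(v_k+g_k(\hat x_k)-g_k(a_k^J))\bigr)$ \Comment{Correction}
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Every vector needed in \eqref{eq:v} has been stored. Indeed, for $i\in[n_j]$,
exactly one $k'\in\{k-i,k-i+n_j\}$ satisfies
$\lfloor k'/n_j\rfloor=\lfloor k/n_j\rfloor$, and it is the one with
$\pi_j(k')=\pi_j(k)$. A round therefore uses at most two gradient calls, both on
the current sample, and at most one proximal call. The method keeps $O(n_0)$
vectors and performs $O(n_0)$ vector operations per frame.

\section{Tracking Error Analysis}
We first bound the error for arbitrary coefficients. The extrapolation bias of
$\alpha\in\R^n$ is
\[
 b(\alpha)\coloneqq\sup\Bigl\{\Bigl|\varphi(0)-\sum_i\alpha_i\varphi(ih)\Bigr|:
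 \varphi\colon[0,\infty)\to\R,\ |\varphi|_q\le1\Bigr\}.
\]
We only use vectors with $b(\alpha)<\infty$. For $\varphi\colon[0,nh]\to\R^d$,
\begin{equation}\label{eq:bias}
 \Bigl\|\varphi(0)-\sum_i\alpha_i\varphi(ih)\Bigr\|\le b(\alpha)|\varphi|_q .
\end{equation}
To see this, take inner products with unit vectors and continue $\varphi$ beyond
$nh$ by its Taylor polynomial of degree $q-1$.

Set $b_0=b(\alpha^0)$ and $w_0=\|\alpha^0\|$. For $j\ge1$, set
$b_j=\max_\pi b(\alpha^{j,\pi})$ and $w_j=\max_\pi\|\alpha^{j,\pi}\|$. With
$\eta_j=Kb_j+\kappa w_j$ and $\rho=\beta\mu$, define
\begin{align}
 \Delta&\coloneqq\sqrt{M^2b_0^2+\sigma^2w_0^2/\mu^2},\qquad
 \gamma\coloneqq\eta_0+2\sum_{j=1}^J\eta_j+3\kappa\sqrt\rho,\label{eq:Delta}\\
 \Delta'&\coloneqq2M\sum_{j=1}^Jb_j
 +2Vh\Bigl(\eta_0n_0+2\sum_{j=1}^J\eta_jn_{j-1}+3\kappa\sqrt\rho\,n_J\Bigr)
 +\frac{VBh}\rho.\label{eq:Deltap}
\end{align}
The term $\Delta$ is the error of extrapolating a single noisy signal. The other
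two quantities describe the cost of using anchors. We also write
\[
 E_k\coloneqq\max\{e_l:(k-2n_0)_+\le l\le k\},\qquad r_j\coloneqq E_k+2Vn_jh,
\]
suppressing the dependence of $r_j$ on $k$.

\begin{proposition}\label{prop:pred}
Under Assumptions~\ref{ass:basic} and \ref{ass:grad}, for $k\ge n_0$ with $B\mid k$,
\[
 \frac1\mu\|v_k-G(a_k^J;t_k)\|_{L^2}\le
 \delta_k\coloneqq\Delta+\eta_0r_0+2\sum_{j=1}^J(Mb_j+\eta_jr_{j-1}).
\]
\end{proposition}

\begin{proof}
Write $s_j=s_j(k)\ge0$ and $a^j=a_k^j$, and let
$Z_j=\|a^j-x_{s_j}^*\|+2Vn_jh$. By \eqref{eq:index},
\begin{equation}\label{eq:Z}
 \|Z_j\|_{L^2}\le r_j,\qquad
 \|a^j-x^*(t)\|\le Z_j\quad\text{for }t\in[t_{k-n_j},t_k].
\end{equation}
Let $\F_l$ be generated by $y_0,\dots,y_{l-1}$. Given $\F_{s_j}$, the variables
$a^0,\dots,a^j$ and $Z_0,\dots,Z_j$ are fixed, while $y_{k-n_j},\dots,y_{k-1}$
remain independent with their original laws.

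Let $\zeta^0$ be the level-$0$ sum in \eqref{eq:v} minus $G(a^0;t_k)$. For
$j\ge1$, let $\zeta^j$ be the level-$j$ sum minus
$\bigl(G(a^j;t_k)-G(a^{j-1};t_k)\bigr)$. Telescoping gives
$v_k-G(a^J;t_k)=\sum_{j=0}^J\zeta^j$.

Condition on $\F_{s_0}$. Applying \eqref{eq:bias} to $s\mapsto G(a^0;t_k-s)$ shows
that the mean of $\zeta^0$ has norm at most $\mu b_0(M+KZ_0)$. By independence and
\eqref{eq:var}, its variance is at most $w_0^2(\sigma+LZ_0)^2$. The triangle
inequality in $\R^2$ yields
\[
 \E[\|\zeta^0\|^2\mid\F_{s_0}]^{1/2}
 \le\sqrt{\mu^2b_0^2(M+KZ_0)^2+w_0^2(\sigma+LZ_0)^2}
 \le\mu(\Delta+\eta_0Z_0).
\]
For $j\ge1$, condition on $\F_{s_j}$. By \eqref{eq:bias} and \eqref{eq:Z}, the mean
of $\zeta^j$ has norm at most $\mu b_j(2M+K(Z_j+Z_{j-1}))$. By
Assumption~\ref{ass:basic}(b), its variance is at most
$w_j^2L^2\|a^j-a^{j-1}\|^2\le w_j^2L^2(Z_j+Z_{j-1})^2$. Hence
\[
 \E[\|\zeta^j\|^2\mid\F_{s_j}]^{1/2}\le\mu\bigl(2Mb_j+\eta_j(Z_j+Z_{j-1})\bigr).
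\]
Take $L^2$ norms, use $r_j\le r_{j-1}$, and sum over $j$ by Minkowski's inequality.
\end{proof}

The noise level $\sigma$ enters only at level $0$, which is why the other windows
can be short. The next theorem passes from gradients to solutions while keeping
the coefficient of $\Delta$ close to one.

\begin{theorem}\label{thm:general}
Suppose Assumptions~\ref{ass:basic} and \ref{ass:grad} hold, $0<\beta\le1/L$, and
$\gamma<1$. Put $\theta=\gamma+(1-\gamma)(1-\rho)^{n_0/B}<1$. Then
Algorithm~\ref{alg:main} satisfies, for all $k\ge0$,
\[
 e_k\le\frac{\Delta+\Delta'}{1-\gamma}+(e_0+Vn_0h)\,\theta^{\lfloor k/(3n_0)\rfloor}.
\]
\end{theorem}

\begin{proof}
We begin with one frame. Let $k\ge n_0$ with $B\mid k$, and abbreviate
$G=G(\cdot;t_k)$ and $a=a_k^J$. The direction in the correction step is
$G(\hat x_k)+\zeta+\nu$, where
\[
 \zeta=v_k-G(a),\qquad \nu=g_k(\hat x_k)-g_k(a)-G(\hat x_k)+G(a).
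\]
Here $\zeta$ and $\hat x_k$ are $\F_k$-measurable and $\E[\nu\mid\F_k]=0$.
By \eqref{eq:Z}, $\|\nu\|_{L^2}\le L(e_k+r_J)\le2Lr_J$.

The map $x\mapsto x-\beta G(x)$ is $(1-\rho)$-Lipschitz, being the gradient of the
convex and $(1-\rho)$-smooth function $\frac12\|x\|^2-\beta F(x;t_k)$. Put
$z=2\kappa\sqrt\rho\,r_J$. Nonexpansiveness, \eqref{eq:fixed}, and
Proposition~\ref{prop:pred} give
\begin{align*}
 \|\hat x_{k+1}-x_k^*\|_{L^2}^2
 &\le\|\hat x_k-x_k^*-\beta(G(\hat x_k)-G(x_k^*))-\beta\zeta\|_{L^2}^2
   +\beta^2\|\nu\|_{L^2}^2\\
 &\le\bigl((1-\rho)e_k+\rho\delta_k\bigr)^2+\rho z^2 .
\end{align*}
Let $X$ be any number with
\[
 X\ge\delta_k+\tfrac32z+VBh/\rho=\Delta+\Delta'+\gamma E_k,
\]
and set $Y=(1-\rho)\max\{e_k,X\}+\rho(\delta_k+z)$. Since $Y\ge z$, the squared
error above is at most $Y^2+\rho z^2\le(Y+\rho z/2)^2$. The output stays equal to
$\hat x_{k+1}$ through round $k+B$, and the target moves by at most $VBh$. Therefore
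\begin{equation}\label{eq:frame}
 e_{k+i}\le Y+\rho z/2+VBh\le X+(1-\rho)(e_k-X)_+\qquad(i\in[B]).
\end{equation}

We now iterate. Let $\bar e=(\Delta+\Delta')/(1-\gamma)$ and $C=e_0+Vn_0h$. For
$l\le n_0$ we have $\hat x_l=x_0$, so $e_l\le C$. Induction over frames, using
\eqref{eq:frame} with $X=\bar e+C$, gives $e_l\le\bar e+C$ for all $l$.

Suppose that $e_l\le\bar e+C'$ for all $l\ge k_0$, where $C'\ge0$ and
$3n_0\mid k_0$. Then $X=\bar e+\gamma C'$ is admissible in every frame that starts
at or after $k_0+2n_0$. At that round the error exceeds $X$ by at most
$(1-\gamma)C'$. By \eqref{eq:frame}, for $l\ge k_0+3n_0$,
\[
 e_l\le\bar e+\gamma C'+(1-\rho)^{n_0/B}(1-\gamma)C'=\bar e+\theta C'.
\]
Induction on $k_0/(3n_0)$ proves the theorem.
\end{proof}

\section{Choices of Coefficients}\label{sec:coef}
We now choose the parameters so that $\Delta$ is asymptotically as small as
possible while $\Delta'$ and $\gamma$ are negligible. We then turn to
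Assumption~\ref{ass:path}.

\subsection{Tracking Error for Minimax Coefficients}
For $h<1$, set
\begin{equation}\label{eq:param}
 p=\lceil h^{-1/(2q+1)}\rceil,\quad J=q-1,\quad B=2q+\lceil\log(1/h)\rceil,\quad
 n_j=Bp^{2q-j},\quad\beta=\frac{p^{-q}}\mu.
\end{equation}
As $B\to\infty$, almost all samples serve level $0$. At the other levels,
polynomial least squares suffices. For a lag set $S\subset[n]$, its coefficients are
\begin{equation}\label{eq:ls}
 \alpha_i=\phi(i/n)^\top\Bigl(\sum_{l\in S}\phi(l/n)\phi(l/n)^\top\Bigr)^{-1}\phi(0)
 \qquad(i\in S).
\end{equation}
The following lemma adapts \cite[Lemmas 5.3 and 5.4]{kmt} to our lag sets.

\begin{lemma}\label{lem:ls}
There is $C_q$, depending only on $q$, with the following property. If $B\mid n$,
$n/B\ge C_q$, and $S$ is a nonempty union of residue classes modulo $B$ in $[n]$,
then \eqref{eq:ls} satisfies $\|\alpha\|\le C_q|S|^{-1/2}$ and
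$b(\alpha)\le C_q(nh)^q$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:ls}.
\end{proof}

At level $0$, let $\alpha^0$ minimize $\Delta$ in \eqref{eq:Delta} among vectors
supported on $S^0$. This is an offline convex problem that depends only on $q$,
$h$, and $\sigma/(\mu M)$. Its objective is lower semicontinuous and coercive, and
for small $h$ it is finite somewhere by Lemma~\ref{lem:ls}. Hence a minimizer
exists. The problem is also explicit: $b(\alpha)$ is finite exactly when
$\sum_i\alpha_i\phi(i)=\phi(0)$, and Taylor's formula then gives
\[
 b(\alpha)=\frac{h^q}{(q-1)!}\int_0^n\Bigl|\sum_{i>s}\alpha_i(i-s)^{q-1}\Bigr|\,ds.
\]
The optimal value is governed by
\begin{equation}\label{eq:cq}
 c_q\coloneqq\sup\Bigl\{u(0):\ u\colon[0,\infty)\to\R,\
 |u|_q^2+\int_0^\infty u(s)^2\,ds\le1\Bigr\}.
\end{equation}

\begin{example}
Let $q=1$. Among $A$-Lipschitz functions with $u(0)=a>0$, the function $(a-As)_+$
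has the least squared integral, namely $a^3/(3A)$. Thus
$c_1^3=\max_{0\le A\le1}3A(1-A^2)$, that is, $c_1=(4/3)^{1/6}$.
\end{example}

\begin{lemma}\label{lem:opt}
We have $0<c_q<\infty$, and the above choice of $\alpha^0$ gives
$\Delta\le(c_q+o(1))\eps$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:opt}.
\end{proof}

These two lemmas and Theorem~\ref{thm:general} lead to the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:basic} and \ref{ass:grad} hold. Run
Algorithm~\ref{alg:main} with the parameters \eqref{eq:param}, the minimizing
vector $\alpha^0$, and the vectors $\alpha^{j,\pi}$ given by \eqref{eq:ls} on
$S^{j,\pi}\subset[n_j]$. Then, as $h\to0$,
\[
 \limsup_{k\to\infty}e_k
 \le\bigl(1+O(h^{1/6})\bigr)\Delta+O\bigl(\sqrt h\log(1/h)\bigr)
 \le(c_q+o(1))\,M^{\frac1{2q+1}}\Bigl(\frac{\sigma^2h}{\mu^2}\Bigr)^{\frac q{2q+1}}.
\]
\end{theorem}

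\begin{proof}
We have $hp^{2q+1}\to1$, so $\eps=\Theta(p^{-q})$ and $n_jh=O(Bp^{-j-1})$.
Lemma~\ref{lem:opt} gives $b_0,w_0,\eta_0=O(p^{-q})$. For $1\le j\le q-1$ we have
$|S^{j,\pi}|=p^{2q-j}$, and Lemma~\ref{lem:ls} gives
\[
 b_j=O(B^qp^{-2q})=O(p^{-q-1}),\qquad \eta_j=O(p^{-q+j/2}).
\]
Here we used that such levels exist only when $q\ge2$. Since $\rho=p^{-q}$, it
follows that $\gamma=O(p^{-q/2})=O(h^{1/6})$. The remaining terms of
\eqref{eq:Deltap} satisfy
\begin{align*}
 \eta_0n_0h&=O(Bp^{-q-1}), & \eta_jn_{j-1}h&=O(Bp^{-q-j/2}),\\
 \sqrt\rho\,n_Jh&=O(Bp^{-3q/2}), & Bh/\rho&=O(Bp^{-q-1}).
\end{align*}
Thus $\Delta'=O(Bp^{-q-1/2})=O(\sqrt h\log(1/h))=o(\eps)$. For small $h$ we have
$\beta\le1/L$ and $\gamma<1$, so Theorem~\ref{thm:general} and Lemma~\ref{lem:opt}
give the two inequalities.
\end{proof}

The leading term does not depend on $d$, $L$, $K$, $V$, or $\psi$, and the algorithm
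does not use $L$, $K$, or $V$. For kinked trajectories the exponent rises from
$1/3$ to $2/5$, $3/7,\dots$ as the data become smoother. The transient is short:
$\theta\le\gamma+e^{-p^q}=O(h^{1/6})$, so for bounded $e_0$ the bound already holds
for all $k\ge9n_0$, and $9n_0h\to0$.

If only the rate matters, the offline problem can be skipped. Use \eqref{eq:ls} on
$S^0\cap[n]$ with $n=B\lceil\tau/(Bh)\rceil$. Lemma~\ref{lem:ls} gives
$\Delta=O(\eps)$, and the proof above applies unchanged.

\subsection{Discounted Regression for Smooth Solutions}
Under Assumption~\ref{ass:path}, the gradient may be irregular in time, so we
regress the trajectory itself. Algorithm~\ref{alg:path} maintains an
$\R^d$-valued polynomial $P_k$ of degree less than $q$. It is the fading-memory
polynomial filter \cite{morrison} with its measurement update replaced by one short
proximal gradient step. Because no one-sample problem is solved, the bias
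$\Delta_1$ does not arise. For a real number $n>1$, put
\[
 \lambda=1-\frac1n,\quad\rho=1-\lambda^q,\quad\beta=\frac\rho\mu,\quad
 W=\sum_{i\ge0}\lambda^i\phi(-i)\phi(-i)^\top,\quad R(s)=\phi(s)^\top W^{-1}\phi(0).
\]

\begin{algorithm}[t]
\caption{Proximal discounted regression}\label{alg:path}
\begin{algorithmic}[1]
\Require $x_0$, $n>1$
\State $P_0\equiv x_0$
\For{$k=0,1,\dots$}
 \State Output $\hat x_k=P_k(0)$ and receive $y_k$ \Comment{Prediction}
 \State $x_k^+=\prox_{\beta\psi}(\hat x_k-\beta g_k(\hat x_k))$ \Comment{Correction}
 \State $P_{k+1}(s)=P_k(s+1)+(x_k^+-\hat x_k)R(s+1)/\rho$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:path}
Suppose Assumptions~\ref{ass:basic} and \ref{ass:path} hold and $n\ge2q\kappa^2$.
Then Algorithm~\ref{alg:path} satisfies
\[
 \limsup_{k\to\infty}e_k^2\le\frac{8q^2\sigma^2}{\mu^2n}+2qM^2(2nh)^{2q}.
\]
In particular, if $\tau/h\ge4q\kappa^2$, the choice $n=\tau/(2h)$ gives
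$\limsup_ke_k\le\sqrt{16q^2+2q}\,\eps\le5q\eps$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:path}.
\end{proof}

For small $h$, this theorem applies to every problem covered by
\cite[Theorem 5.5]{kmt}. The method stores only $O(q)$ vectors.

\section{Lower Bounds}\label{sec:lower}
In this section an algorithm is any measurable, possibly randomized, rule for
computing $\hat x_k$ from the past samples. It may know $h$, $\ell$, $\psi$, and
all the constants.

\subsection{Optimality of the Constant}
Fix $V>0$, with $V\ge M$ if $q=1$. Let $\mathcal C_d$ consist of the problems
\[
 \ell(x;y)=\frac\mu2\|x-y\|^2,\qquad\psi=0,\qquad
 \mathcal P(t)=\mathcal N\Bigl(x^*(t),\frac{\sigma^2}{\mu^2d}I_d\Bigr),
\]
where $x^*$ is $C^\infty$ and $V$-Lipschitz with $|x^*|_q\le M$. They satisfy
Assumptions~\ref{ass:basic}--\ref{ass:path} with $L=\mu$ and $K=0$.

\begin{theorem}\label{thm:lower}
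For all $d,q\ge1$,
\[
 \liminf_{h\to0}\ \frac1{\eps}\inf_{\mathrm{algorithms}}\ \sup_{\mathcal C_d}\
 \limsup_{k\to\infty}e_k\ \ge\ \frac{c_q}{1+3/\sqrt d}.
\]
With $\E\|\hat x_k-x_k^*\|$ in place of $e_k$, the left side is still at least a
positive constant depending only on $q$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

Letting $d\to\infty$ and using Theorem~\ref{thm:main}, we conclude that the minimax
error under Assumptions~\ref{ass:basic} and \ref{ass:grad}, taken over all
dimensions, is $(c_q+o(1))\eps$.

\subsection{Incompatibility of the Two Smoothness Assumptions}
\begin{theorem}\label{thm:union}
Consider the scalar Gaussian LASSO of Example~\ref{ex:lasso}. There are absolute
constants $M_1,M_2,\dots$ with the following property. For every $h\le1$ and every
algorithm, some mean function $m$ gives
\[
 \limsup_{k\to\infty}\E|\hat x_k-x_k^*|\ge h^{1/3}/8
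\]
and satisfies either \emph{(i)} $x^*\equiv0$, or \emph{(ii)} $m\in C^\infty$ with
$|m^{(l)}|\le M_l$ for all $l\ge1$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:union}.
\end{proof}

Case (i) satisfies Assumption~\ref{ass:path} and case (ii) satisfies
Assumption~\ref{ass:grad}, each for all $q$. Hence any method with a uniform
$o(h^{1/3})$ guarantee for smooth trajectories has error at least $h^{1/3}/8$ on
some LASSO problem with infinitely smooth data, once $h$ is small. For $q\ge2$, no
sharper analysis of such a method can yield Theorem~\ref{thm:main}.

\section{Conclusion}
Regressing gradients at nested anchors tracks kinked solution trajectories at the
rate allowed by the smoothness of the data. It takes two gradient calls per round
and attains the best dimension-free constant. For smooth trajectories, a
one-gradient filter attains the optimal rate without a bias term. We have not
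determined the exact constant in a fixed dimension or under
Assumption~\ref{ass:path} alone. Our tuning also uses $q$, $\mu$, and $\sigma/M$,
and adapting to these quantities is left open.

\begin{thebibliography}{99}\small
\bibitem{baby} D.~Baby and Y.-X. Wang. Second order path variationals in
non-stationary online learning. \emph{AISTATS}, 2023.
\bibitem{bastianello} N.~Bastianello, R.~Carli, and A.~Simonetto.
Extrapolation-based prediction-correction methods for time-varying convex
optimization. \emph{Signal Processing}, 2023.
\bibitem{cutler} J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui. Stochastic
optimization under distributional drift. \emph{J. Mach. Learn. Res.}, 2023.
\bibitem{donoho} D.~L. Donoho. Statistical estimation and optimal recovery.
\emph{Ann. Statist.}, 1994.
\bibitem{frostig} R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford. Competing with
the empirical risk minimizer in a single pass. \emph{COLT}, 2015.
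\bibitem{gao} W.~Y. Gao. Minimax linear estimation at a boundary point.
arXiv:1710.06809, 2017.
\bibitem{gauthier} J.-P. Gauthier, H.~Hammouri, and S.~Othman. A simple observer
for nonlinear systems: applications to bioreactors. \emph{IEEE Trans. Automat.
Control}, 1992.
\bibitem{giles} M.~B. Giles. Multilevel Monte Carlo path simulation.
\emph{Oper. Res.}, 2008.
\bibitem{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{svrg} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent
using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem{kmt} T.~Kamijima, N.~Marumo, and A.~Takeda. A regression-based
prediction-correction method for stochastic time-varying optimization problems.
arXiv:2512.15205, 2025.
\bibitem{khasminskii} R.~Khasminskii and R.~Liptser. On-line estimation of a smooth
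regression function. \emph{Theory Probab. Appl.}, 47, 2003.
\bibitem{khodadadian} S.~Khodadadian. Stochastic tracking of drifting affine fixed
points. arXiv:2610.25699, 2026.
\bibitem{maity} S.~Maity, D.~Mukherjee, M.~Banerjee, and Y.~Sun.
Predictor-corrector algorithms for stochastic optimization under gradual
distribution shift. arXiv:2205.13575, 2022.
\bibitem{meier} L.~Meier and P.~B\"uhlmann. Smoothing $\ell_1$-penalized estimators
for high-dimensional time-course data. \emph{Electron. J. Stat.}, 2007.
\bibitem{morrison} N.~Morrison. \emph{Introduction to Sequential Smoothing and
Prediction}. McGraw-Hill, 1969.
\bibitem{survey} A.~Simonetto, E.~Dall'Anese, S.~Paternain, G.~Leus, and G.~B.
Giannakis. Time-varying convex optimization: time-structured algorithms and
applications. \emph{Proc. IEEE}, 2020.
\bibitem{simonetto} A.~Simonetto, A.~Mokhtari, A.~Koppel, G.~Leus, and A.~Ribeiro.
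A class of prediction-correction methods for time-varying convex optimization.
\emph{IEEE Trans. Signal Process.}, 2016.
\bibitem{stone} C.~J. Stone. Optimal rates of convergence for nonparametric
estimators. \emph{Ann. Statist.}, 1980.
\bibitem{longtails} A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets. LongTails:
automated research in optimization. arXiv:2611.13872, 2026.
\bibitem{wang} Y.-H. Wang, P.~Zhao, and Z.-H. Zhou. On the relation between
interval regret and dynamic regret. arXiv:2609.34423, 2026.
\bibitem{proxsvrg} L.~Xiao and T.~Zhang. A proximal stochastic gradient method with
progressive variance reduction. \emph{SIAM J. Optim.}, 2014.
\bibitem{snvrg} D.~Zhou, P.~Xu, and Q.~Gu. Stochastic nested variance reduction for
nonconvex optimization. \emph{J. Mach. Learn. Res.}, 2020.
\bibitem{zlw} S.~Zhou, J.~Lafferty, and L.~Wasserman. Time varying undirected
graphs. arXiv:0802.2758, 2008.
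\end{thebibliography}

\appendix
\section{Omitted Proofs in Section~\ref{sec:coef}}
\subsection{Proof of Lemma~\ref{lem:ls}}\label{app:ls}
The matrix $H=|S|^{-1}\sum_{i\in S}\phi(i/n)\phi(i/n)^\top$ is an average of
Riemann sums of mesh $B/n$ for the positive definite matrix
$\int_0^1\phi\phi^\top$. Hence $H^{-1}$ exists and is bounded in terms of $q$ once
$n/B$ is large. For a suitable $C_q$, we obtain
\[
 \|\alpha\|^2=\phi(0)^\top H^{-1}\phi(0)/|S|\le C_q^2/|S|,\qquad
 \sum_i|\alpha_i|\le C_q .
\]
Moreover $\sum_i\alpha_i\phi(i/n)=\phi(0)$, so polynomials of degree less than $q$
are extrapolated exactly. If $|\varphi|_q\le1$, then $\varphi$ differs from such a
polynomial by at most $s^q/q!$ at each $s\ge0$. Thus
$b(\alpha)\le C_q(nh)^q$.\qed

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}
We start with an elementary fact.
\begin{quote}
$(*)$ If $|u|_q\le1$ and each interval $[2l,2l+1]$, $0\le l<q$, contains a point
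where $|u|\le2$, then $u(0),\dots,u^{(q-1)}(0)$ are bounded in terms of $q$ only.
\end{quote}
Indeed, the Taylor polynomial of degree $q-1$ at $0$ is bounded by $2+(2q)^q/q!$ at
$q$ points of $[0,2q]$ whose mutual distances are at least one. Lagrange's formula
then bounds its coefficients. Every feasible function in \eqref{eq:cq} satisfies
the hypothesis of $(*)$, so $c_q<\infty$. A small smooth bump shows that $c_q>0$.

Next we discretize \eqref{eq:cq}. Let $\delta=h/\tau$, and let the measure $\nu_h$
put mass $\delta$ at each point $i\delta$, $i\in S^0$. The set $S^0$ contains
$B-2q+1$ of any $B$ consecutive integers in $[n_0]$. Also $B\to\infty$,
$B\delta\to0$, and $n_0\delta=\Theta(B)\to\infty$. Hence $\nu_h$ converges weakly to
Lebesgue measure on every interval $[0,T]$. Define
\[
 c(h)=\sup\Bigl\{u(0):|u|_q^2+\int u^2\,d\nu_h\le1\Bigr\}.
\]
For small $h$, each interval in $(*)$ has $\nu_h$-mass at least $1/2$, so $(*)$
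applies to all feasible functions. In particular $c(h)$ is bounded.

Take any sequence $h\to0$ and feasible functions $u_h$. By $(*)$ and the
Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to some $u$,
together with its first $q-1$ derivatives. Along it,
$|u|_q\le\liminf|u_h|_q$ and $\int_{[0,T]}u_h^2\,d\nu_h\to\int_0^Tu^2$ for every
$T$. Thus $u$ is feasible in \eqref{eq:cq}, which proves
$\limsup_{h\to0}c(h)\le c_q$.

Finally, we obtain coefficients by duality. On the space of functions with
$|u|_q<\infty$, consider the linear map
\[
 u\mapsto\bigl(u^{(q)},(\sqrt\delta\,u(i\delta))_{i\in S^0}\bigr)
 \in L^\infty(0,\infty)\times\R^{S^0},
\]
where the product has norm $(\|\cdot\|_\infty^2+\|\cdot\|^2)^{1/2}$. The map is
injective because $|S^0|\ge q$. On its image, the functional $u(0)$ has norm $c(h)$.
By the Hahn--Banach theorem, there are $\Lambda\in(L^\infty)^*$ and
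$\xi\in\R^{S^0}$ such that, for all $u$,
\[
 u(0)=\Lambda(u^{(q)})+\sum_{i\in S^0}\sqrt\delta\,\xi_iu(i\delta),\qquad
 \|\Lambda\|^2+\|\xi\|^2=c(h)^2 .
\]
Take $\alpha=\sqrt\delta\,\xi$. The substitution $\varphi(t)=\tau^qu(t/\tau)$
preserves $|\cdot|_q$, so $b(\alpha)\le\tau^q\|\Lambda\|$. By \eqref{eq:scale} and
the minimality of $\alpha^0$,
\[
 \Delta^2\le M^2\tau^{2q}\|\Lambda\|^2+\frac{\sigma^2\delta}{\mu^2}\|\xi\|^2
 =\eps^2c(h)^2 .
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}
We use a discounted Gramian as a Lyapunov function, as is done for high-gain
observers \cite{gauthier}. For a polynomial $U$ of degree less than $q$, let
$\|U\|_\lambda^2=\sum_{i\ge0}\lambda^i\|U(-i)\|^2$.

First we record the properties of $R$. By its definition,
$\sum_{i\ge0}\lambda^iR(-i)U(-i)=U(0)$. We have $\phi(s-1)=Q\phi(s)$ for a
triangular matrix $Q$ with unit diagonal, so
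$W-\phi(0)\phi(0)^\top=\lambda QWQ^\top$. Taking determinants gives
$1-R(0)=\lambda^q$. Thus $\|R\|_\lambda^2=R(0)=\rho$, and for $z\in\R^d$,
\begin{equation}\label{eq:identity}
 \|U+zR/\rho\|_\lambda^2=\|U\|_\lambda^2+\frac{\|U(0)+z\|^2-\|U(0)\|^2}\rho .
\end{equation}
The choice $z=-U(0)$ shows that $\|U(0)\|^2\le\rho\|U\|_\lambda^2$.

Let $T_k$ be the Taylor polynomial of degree $q-1$ at $0$ of
$s\mapsto x^*(t_k+sh)$. Set
\[
 U_k=P_k-T_k,\qquad U_k^+=U_k+(x_k^+-\hat x_k)R/\rho,\qquad
 u_k=\E\|U_k\|_\lambda^2-e_k^2 .
\]
Then $U_k(0)=\hat x_k-x_k^*$ and $U_k^+(0)=x_k^+-x_k^*$. We have
$e_k^2\le\rho(u_k+e_k^2)$ and $\rho\le q/n\le1/(2\kappa^2)\le1/2$. Hence
\begin{equation}\label{eq:eu}
 e_k^2\le2qu_k/n .
\end{equation}

Next we treat the correction. By \eqref{eq:fixed}, nonexpansiveness, and
Assumption~\ref{ass:basic},
\begin{align*}
 \E\|x_k^+-x_k^*\|^2
 &\le\E\|\hat x_k-x_k^*-\beta(g_k(\hat x_k)-G(x_k^*;t_k))\|^2\\
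 &\le(1-2\beta\mu+2\beta^2L^2)e_k^2+2\beta^2\sigma^2
 \le(1-\rho)e_k^2+2\rho^2\sigma^2/\mu^2 .
\end{align*}
With \eqref{eq:identity}, this gives
$\E\|U_k^+\|_\lambda^2\le u_k+2\rho\sigma^2/\mu^2$.

It remains to treat the time shift. Let $D_k(s)=T_k(s)-T_{k+1}(s-1)$. Then
$U_{k+1}(s-1)=U_k^+(s)+D_k(s)$, so $u_{k+1}=\lambda\E\|U_k^++D_k\|_\lambda^2$.
Taylor's theorem gives $\|D_k^{(j)}(1)\|\le Mh^q/(q-j)!$ for $j<q$. Expanding
$D_k$ at $1$, we get
\[
 \|D_k(-i)\|\le Mh^q\sum_{j<q}\frac{(i+1)^j}{j!\,(q-j)!}
 \le Mh^q\frac{(i+2)^{q-1}}{(q-1)!}.
\]
For every integer $m\ge0$,
$\sum_{i\ge0}\lambda^i(i+1)^m\le\sum_{i\ge0}\lambda^i(i+1)\cdots(i+m)=m!\,n^{m+1}$.
Therefore
\[
 \lambda\|D_k\|_\lambda^2\le\binom{2q-2}{q-1}M^2h^{2q}n^{2q-1}
 \le\frac{M^2(2nh)^{2q}}{4n}.
\]
Convexity gives
$\lambda\|U+D\|_\lambda^2\le\sqrt\lambda\,\|U\|_\lambda^2
+\lambda\|D\|_\lambda^2/(1-\sqrt\lambda)$, and $1-\sqrt\lambda\ge1/(2n)$. Hence
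\[
 u_{k+1}\le\Bigl(1-\frac1{2n}\Bigr)u_k+\frac{2q\sigma^2}{\mu^2n}
 +\frac{M^2(2nh)^{2q}}2 .
\]
It follows that $\limsup_ku_k\le4q\sigma^2/\mu^2+nM^2(2nh)^{2q}$. The first claim
now follows from \eqref{eq:eu}, and the second from \eqref{eq:scale}.\qed

\section{Omitted Proofs in Section~\ref{sec:lower}}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix $c\in(0,c_q)$. We first construct $u\in C_c^\infty(\R)$ such that
\begin{equation}\label{eq:bump}
 u(0)>c,\qquad A^2+I\le1,\qquad\text{where }
 A=\sup_\R|u^{(q)}|,\quad I=\int_0^\infty u^2 .
\end{equation}
Start with a feasible function in \eqref{eq:cq} that has $u(0)>c$. Applying $(*)$
to its translates shows that $u,\dots,u^{(q-1)}$ are bounded on $[0,\infty)$.
Continue $u$ to $s<0$ by its Taylor polynomial of degree $q-1$. Then
$|u^{(j)}(s)|=O((1+|s|)^{q-1-j})$ on $\R$ for $j<q$. Multiply by $\chi(s/T)$, where
$\chi\in C_c^\infty(\R)$, $0\le\chi\le1$, and $\chi(0)=1$. This keeps $u(0)$, does
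not increase $I$, and by Leibniz's rule increases $|u|_q$ by at most $O(1/T)$.
Mollification does not increase $|u|_q$ and changes $u(0)$ and $I$ arbitrarily
little. Taking $T$ large and rescaling by a factor close to one gives
\eqref{eq:bump}. Note that $A>0$.

Enlarge $T$ so that $u$ is supported in $(-T,T)$, and let $N=\lceil2T\tau/h\rceil$.
Consider
\[
 x^*(t)=\eps\sum_{m\ge1}\vartheta_m\,u\Bigl(\frac{t_{mN}-t}\tau\Bigr),\qquad
 \vartheta_m\in\R^d,\quad\|\vartheta_m\|\le1/A .
\]
The summands have disjoint supports, so $|x^*|_q\le\eps\tau^{-q}=M$. The speed is at
most $M$ for $q=1$ and is $O(\tau^{q-1})$ in general. Thus these problems belong to
$\mathcal C_d$ for small $h$.

We apply the van Trees argument \cite{gill}. Draw the $\vartheta_m$ independently
from the $C^1$ density $\varpi(\vartheta)\propto(1-A^2\|\vartheta\|^2)_+^a$, with
$a=1+\sqrt d$. The variable $\xi=A^2\|\vartheta\|^2$ has the
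$\mathrm{Beta}(d/2,a+1)$ law, so
\[
 \E\|\nabla\log\varpi\|^2=4a^2A^2\,\E\frac\xi{(1-\xi)^2}
 =A^2d(d+2a)\frac a{a-1}\le A^2d^2\Bigl(1+\frac3{\sqrt d}\Bigr)^2 .
\]
Fix $m$, and condition on the other $\vartheta_l$ and on the internal randomness of
the algorithm. Let $\Sigma$ be the gradient in $\vartheta_m$ of the logarithm of the
joint density of $(\vartheta_m,y_0,\dots,y_{mN-1})$. It is the sum of the prior
score and the likelihood score. Given $\vartheta_m$, the latter has mean zero and
second moment
\[
 \frac{\mu^2d^2\eps^2}{\sigma^2}\sum_{i\ge1}u(ih/\tau)^2=d^2I_h,\qquad
 I_h\coloneqq\frac h\tau\sum_{i\ge1}u(ih/\tau)^2\to I .
\]
Let $\hat\vartheta_m$ be the projection of $\hat x_{mN}/(\eps u(0))$ onto the ball
of radius $1/A$. Integration by parts in $\vartheta_m$ gives
$\E\langle\hat\vartheta_m-\vartheta_m,\Sigma\rangle=d$. By the Cauchy--Schwarz
inequality and \eqref{eq:bump},
\[
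 \E\|\hat\vartheta_m-\vartheta_m\|^2\ge\Gamma_h\coloneqq
 \frac1{I_h+A^2(1+3/\sqrt d)^2},\qquad
 \liminf_{h\to0}\Gamma_h\ge\frac1{(1+3/\sqrt d)^2}.
\]
Given the whole sequence $(\vartheta_l)$, these risks are at most $4/A^2$. By the
reverse Fatou lemma, some fixed sequence satisfies
$\limsup_m\E\|\hat\vartheta_m-\vartheta_m\|^2\ge\Gamma_h$. Since
$\|\hat x_{mN}-x_{mN}^*\|\ge c\eps\|\hat\vartheta_m-\vartheta_m\|$, letting
$c\uparrow c_q$ proves the first claim. For the second, keep $c=c_q/2$ and use
$\|\hat\vartheta_m-\vartheta_m\|\ge\frac A2\|\hat\vartheta_m-\vartheta_m\|^2$.\qed

\subsection{Proof of Theorem~\ref{thm:union}}\label{app:union}
Let $\omega(t)=(1+t)\chi(t)$, where $\chi$ is smooth, is supported in $(-1,2)$,
takes values in $[0,1]$, and equals one on $[0,1]$. Then $\omega\ge0$, and
$\omega\le1$ on $(-\infty,0]$. Put $M_l=\sup|\omega^{(l)}|$.

Divide the rounds into slots of length $2\lceil2/h\rceil+1$. Group the slots into
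consecutive epochs $l=1,2,\dots$, with $N_l$ slots in epoch $l$. Independently for
each $l$, let $k_l$ be the middle round of a uniformly chosen slot of epoch $l$.
Define
\[
 m^+(t)=\sum_{l\ge1}\omega(t-t_{k_l}),\qquad m^-(t)=\min\{m^+(t),1\}.
\]
For a nonnegative mean $m$, the solution is $(m-1)_+$. Thus $m^-$ satisfies (i),
while $m^+$ satisfies (ii).

We choose $N_l$ so that the past reveals little about the sign. Average the law of
the samples in epoch $l$ over $k_l$, and compare it with the law for $m\equiv0$.
Under the latter, the likelihood ratio is an average of $N_l$ i.i.d.\ nonnegative
variables with mean one. It tends to one in $L^1$ as $N_l\to\infty$. We can
therefore make the total variation distance at most $2^{-l}/10$ for both signs.
Since epochs are independent, the laws of any number of complete epochs under the
two signs are then within $1/5$ of each other.

Let $r=\lfloor h^{-2/3}\rfloor$ and $\delta=rh$, so that
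$h^{1/3}/2\le\delta\le1$. Fix $l$ and condition on $k_l$. In epoch $l$, before round
$k_l+r$, the two means differ only at the rounds $k_l+i$ with $0\le i<r$, where
they differ by $ih$. The Kullback--Leibler divergence of these samples is
$\frac12\sum_{i<r}(ih)^2\le r^3h^2/6\le1/6$. By Pinsker's inequality, the two laws
of all samples before round $k_l+r$ have total variation distance at most
$1/5+1/\sqrt{12}<1/2$.

At round $k_l+r$ the two solutions are $\delta$ and $0$. For every real $z$,
$\min\{|z-\delta|,\delta\}+\min\{|z|,\delta\}\ge\delta$. Integrating against the
common part of the two laws gives
\[
 \E^+\min\{|\hat x_{k_l+r}-\delta|,\delta\}
 +\E^-\min\{|\hat x_{k_l+r}|,\delta\}\ge\delta/2 .
\]
These losses are bounded. By the reverse Fatou lemma, there is a fixed sequence
$(k_l)$ for which the upper limit in $l$ of the left side is at least $\delta/2$.
One of the two signs then has asymptotic error at least
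$\delta/4\ge h^{1/3}/8$.\qed

\end{document}
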